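\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sg}{\mathcal S}
\newcommand{\Sl}{\mathcal S_1}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{\bf Exact Bounds and Converse Theorems for the Local Solution Sets of Generalized Polyhedral DC Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We study the minimization of a difference $g-h$ of lower semicontinuous convex functions over a closed convex subset $C$ of a locally convex space. Huong, Huyen, and Yen showed that the local solution set is a finite union of convex sets when $h$ is generalized polyhedral convex. We prove that one convex set for each affine piece of $h$ suffices. The conclusion also holds for an arbitrary $h$ when $g+\delta_C$ is generalized polyhedral convex, with one convex set for each cell of $g+\delta_C$. Both bounds are attained for every choice of the polyhedral component. Finally, both theorems have converses. If either component is fixed and is not polyhedral, then the other can be chosen so that there are infinitely many local optimal values and the local solution set is not a finite union of convex sets. This is proved for $h$ continuous at the points of $C$, and for $g+\delta_C$ when the space is Banach or the function has a point of relative continuity.

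\medskip
\noindent{\bf Mathematics Subject Classification (2020).} 90C26, 90C48, 52A07, 52A41.

\medskip
\noindent{\bf Key Words.} DC optimization, generalized polyhedral convex function, local solution set, connected component, local optimal value, characterization of polyhedrality.
\end{quote}

\section{Introduction}

Convex polyhedra are distinguished from other closed convex sets by finiteness properties. For instance, a closed convex subset of $\R^n$ is polyhedral exactly when it has finitely many faces \cite[Theorem~19.1]{Rock}. Luan et al.~\cite{LYY} extended this fact to sets with nonempty relative interior in locally convex spaces, where the appropriate notion is that of a \textit{generalized convex polyhedron} \cite{BS}. Banakh and Hetman~\cite{BH} characterized polyhedrality in complete linear metric spaces by the absence of infinite sets ``hidden'' behind the given set.

Nonconvex optimization problems with polyhedral data have finiteness properties too. Luo and Tseng \cite[Lemma~3.1]{LT} proved that a quadratic program has finitely many stationary values. Pham Dinh and Le Thi~\cite{PL} reduced the minimization of a DC function $g-h$ with polyhedral $h$ to finitely many convex programs. Optimality conditions for polyhedral DC programs were studied by Hang and Yen~\cite{HY}. Cui and Pang \cite[Proposition~2(b) and Corollary~5(a)]{CP} proved that, on a polyhedron in $\R^n$, the function $g-h$ has finitely many directional stationary values if $g$ is convex and $h$ is a finite maximum of concave functions, or if $g$ is polyhedral convex and $h$ is a finite maximum of quadratic functions. In the opposite direction, Kalantari~\cite{Kal} constructed concave functions with local minima at prescribed vertices of a polytope.

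The work closest to ours is that of Huong, Huyen, and Yen~\cite{HHY}. They minimize $g-h$ over a closed convex subset $C$ of a locally convex space, with $h$ generalized polyhedral convex and $C\subset\dom g\cap\inte(\dom h)$. Their structure theorem \cite[Theorem~4.1]{HHY} says that the local solution set is a finite union of convex sets and the global solution set is a finite union of closed convex sets. If $h$ has $q$ affine pieces, their decomposition of the local solution set is indexed by $2^q-1$ sets of indices. Under a continuity assumption on $g$, they also assert that the objective function is constant on the connected components of that set \cite[Theorem~4.5]{HHY}.

Three questions arise. How many convex sets are needed? Can the polyhedrality be moved from $h$ to $g$? Is polyhedrality necessary? To state our answers, let $\nu$ be the least number of convex sets whose union is the local solution set. Let $q(h,C)$ be the least number of convex sets that cover $C$ and on each of which $h$ is affine. Let $N(g+\delta_C)$ be the number of cells, of all dimensions, of the subdivision defined by $g+\delta_C$, and put $N(g+\delta_C)=\infty$ if this function is not generalized polyhedral convex. We will prove that
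\begin{equation}\label{main}
\max_{g}\,\nu=q(h,C)\qquad\text{and}\qquad\max_{h}\,\nu=N(g+\delta_C),
\end{equation}
where the maxima are attained even if they are infinite. The same formulas hold for the number of local optimal values. The first formula holds for every $h$ whose restriction to $C$ is finite and continuous (Theorems~\ref{struct1} and~\ref{conv1}). The second holds for every $g$ and $C$ in a Banach space. In a general locally convex space, it holds when $g+\delta_C$ is generalized polyhedral convex or has a point of relative continuity (Theorems~\ref{struct2} and~\ref{conv2}).

Thus the number $2^q-1$ is replaced by the optimal number $q$, and the interiority assumption and the assumptions $C\subset\dom g$ and continuity of $g$ are removed. The structure theorem is extended to arbitrary second components, where stationary points need not be local solutions and the method of \cite{HHY} does not apply. Its conclusion also turns out to characterize polyhedrality (Corollary~\ref{char}). To our knowledge, these structure theorems and their converses are new already in $\R^n$.

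Section~2 collects the notation and some lemmas on pieces and cells. Optimality conditions are derived in Section~3 and applied to the solution sets in Section~4. Section~5 proves the exactness of the bounds and the converse theorems. Section~6 concludes the paper.

\section{Preliminaries}

Throughout, $X$ is a real locally convex Hausdorff space, and $\Gamma_0(X)$ is the set of lower semicontinuous proper convex functions $X\to\R\cup\{+\infty\}$. Each such function is the supremum of its continuous affine minorants. The indicator function of a set $C$ is denoted by $\delta_C$. Continuous affine functions on a subspace will be extended to $X$ by the Hahn--Banach theorem without further mention.

\subsection{The DC optimization problem}

Let $g,h\in\Gamma_0(X)$ and let $C\subset X$ be closed and convex. We consider the problem
\begin{equation}\label{P}
\text{Minimize}\ \ f(x):=g(x)-h(x),\quad x\in C.
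\end{equation}
Put $G=g+\delta_C$ and $D=\dom G=C\cap\dom g$. Our standing assumption is
$$\emptyset\ne D\subset\dom h.$$
The inclusion only excludes the value $f=-\infty$. We set $f=+\infty$ on $C\setminus D$.

The \textit{global solution set} $\Sg$ consists of the minimizers of $f$ on $D$. The \textit{local solution set} $\Sl$ consists of the points $x\in D$ having a neighborhood $U$ with $f\ge f(x)$ on $D\cap U$. Let $\nu$ be the least number of convex sets with union $\Sl$, and let $\omega$ be the number of elements of $f(\Sl)$, the \textit{local optimal values}. Both numbers belong to $\{0,1,\dots,\infty\}$.

The next lemma uses the connectedness argument from the proof of \cite[Theorem~4.5]{HHY}.

\begin{Lemma}\label{const}
The function $f$ is constant on every convex subset of $\Sl$. Hence $\omega\le\nu$.
\end{Lemma}
\begin{proof}
Let $[x,y]\subset\Sl$. A finite lower semicontinuous convex function on a segment is continuous, so $f$ is continuous on $[x,y]$. The set $\{z\in[x,y]\mid f(z)\ge f(x)\}$ is therefore closed. It is open in $[x,y]$ because its points are local solutions. So $f(y)\ge f(x)$, and equality follows by symmetry.
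\end{proof}

\subsection{Pieces of a convex function}

\begin{Definition}
Let $\varphi$ be a finite convex function on a nonempty convex set $E\subset X$. A nonempty convex set $P\subset E$ is \textit{flat} if $\varphi$ is affine on $P$, that is, if the graph of $\varphi|_P$ is convex. A maximal flat set is a \textit{piece}. The least number of flat sets covering $E$ is denoted by $q(\varphi,E)$; it is $\infty$ if there is no finite cover.
\end{Definition}

By Zorn's lemma, every flat set lies in a piece. If $\varphi|_E$ is continuous, then the closure in $E$ of a flat set is flat, so the pieces are closed in $E$.

\begin{Lemma}\label{face}
Let $P$ be a piece. If $\varphi$ is affine on $[x,y]\subset E$ and $(1-t)x+ty\in P$ for some $t\in(0,1)$, then $x,y\in P$.
\end{Lemma}
\begin{proof}
Fix $p\in P$. The function
$$(\lambda_1,\lambda_2,\lambda_3)\mapsto\lambda_1\varphi(p)+\lambda_2\varphi(x)+\lambda_3\varphi(y)-\varphi(\lambda_1p+\lambda_2x+\lambda_3y)$$
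is concave and nonnegative on the standard simplex. It vanishes at the relative interior point $(\frac12,\frac{1-t}2,\frac t2)$, and hence everywhere. As the graph of $\varphi|_P$ is convex, it follows that the convex hull of the graph over $P\cup\{x,y\}$ lies in the graph of $\varphi$. So $\co(P\cup\{x,y\})$ is flat, and it equals $P$ by maximality.
\end{proof}

\begin{Lemma}\label{sep}
Let a convex function $\varphi:X\to\R\cup\{+\infty\}$ be finite and continuous at every point of a convex set $E$. For each flat set $P\subset E$ there is a continuous affine function $\ell\le\varphi$ with $\ell=\varphi$ on $P$. In particular, if $q(\varphi,E)<\infty$, then $\varphi$ agrees on $E$ with the maximum of finitely many of its continuous affine minorants.
\end{Lemma}
\begin{proof}
The open convex set $\inte(\epi\varphi)$ contains $(p,\varphi(p)+1)$ for $p\in P$ and does not meet the convex graph of $\varphi|_P$. So some continuous affine function on $X\times\R$ is positive on the first set and nonpositive on the second. The coefficient of its last variable is positive, and we normalize it to the form $(x,r)\mapsto r-\ell(x)$. Since $\epi\varphi$ lies in the closure of its interior, $\ell\le\varphi$. On $P$ we have $\varphi\le\ell$.
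\end{proof}

\subsection{Cells of a generalized polyhedral convex function}

A \textit{convex polyhedron} is an intersection of finitely many closed half-spaces. Its intersection with a closed affine subspace is a \textit{generalized convex polyhedron}. A function is (\textit{generalized}) \textit{polyhedral convex} if its epigraph is a (generalized) convex polyhedron. By \cite[Theorem~3.2]{LYY}, $G$ is generalized polyhedral convex if and only if
\begin{equation}\label{rep}
D=\{x\in L\mid a_k(x)\le0\ \ \forall k\in K\},\qquad G=\max_{i\in I}g_i\ \text{ on }D,
\end{equation}
where $L$ is a closed affine subspace, $I$ and $K$ are finite, and the functions $g_i,a_k$ are continuous and affine. In this case, for $x\in D$ put
$$I(x)=\{i\mid g_i(x)=G(x)\},\qquad K(x)=\{k\mid a_k(x)=0\}.$$

\begin{Definition}
A \textit{cell} of $G$ is a nonempty set of the form
$$\sigma=\{x\in D\mid I(x)=I_\sigma,\ K(x)=K_\sigma\}.$$
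The number of cells is denoted by $N(G)$. If $G$ is not generalized polyhedral convex, we put $N(G)=\infty$.
\end{Definition}

Two distinct points lie in the same cell exactly when $G$ is finite and affine on an open segment containing both. So the cells do not depend on the representation~\eqref{rep}. Each cell $\sigma$ is an open convex subset of the affine subspace $M_\sigma\subset L$ given by the equations $g_i=g_{i'}$ $(i,i'\in I_\sigma)$ and $a_k=0$ $(k\in K_\sigma)$. The \textit{closed cell}
$$\bar\sigma=\{x\in D\mid I(x)\supset I_\sigma,\ K(x)\supset K_\sigma\}$$
is a generalized convex polyhedron on which $G$ is continuous and affine. If $x\in\sigma$ and $y\in\bar\sigma$, then there is $\delta>0$ such that
\begin{equation}\label{prolong}
(1-t)x+ty\in\sigma\qquad\forall t\in(-\delta,1).
\end{equation}

\begin{Lemma}\label{shift}
Let $x,z\in\sigma$ and $\lambda>0$. There is a neighborhood $V$ of $0$ with the following property: if $d\in V$ and $z+d$ lies in a cell $\tau$, then $x+\lambda d\in\tau$ and $\bar\sigma\subset\bar\tau$.
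\end{Lemma}
\begin{proof}
Fix $i_0\in I_\sigma$. Choose $V$ so that the inequalities $g_i<g_{i_0}$ $(i\notin I_\sigma)$ and $a_k<0$ $(k\notin K_\sigma)$ hold on $z+V$ and on $x+\lambda V$. Let $d\in V$ and $z+d\in\tau$. Then $I_\tau\subset I_\sigma$ and $K_\tau\subset K_\sigma$, so $\bar\sigma\subset\bar\tau$. Moreover, $x+\lambda d\in L$, and for $i,i'\in I_\sigma$ and $k\in K_\sigma$ we have
$$(g_i-g_{i'})(x+\lambda d)=\lambda(g_i-g_{i'})(z+d),\qquad a_k(x+\lambda d)=\lambda a_k(z+d).$$
Hence $x+\lambda d$ belongs to $D$ and has the same active indices as $z+d$.
\end{proof}

\section{Optimality Conditions}

We work under one of the following assumptions.
\begin{itemize}
\item[\bf(H1)] \textit{The restriction $h|_C$ is finite and continuous, and $q:=q(h,C)<\infty$.}
\item[\bf(H2)] \textit{The function $G=g+\delta_C$ is generalized polyhedral convex.}
\end{itemize}
Every problem with a generalized polyhedral convex $h$ falls under (H1). It suffices to replace $C$ by the closed convex set $C\cap\dom h$, which changes neither $D$ nor the solutions. Then $q$ is at most the number of affine functions defining $h$.

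Under (H1), fix pieces $P_1,\dots,P_q$ of $h|_C$ that cover $C$, and put $\mu_j=\inf_{P_j}f$. Our first condition is a variant of \cite[Theorem~3.3]{HHY} and \cite[Lemma~1]{CP}.

\begin{Theorem}\label{opt1}
Under {\rm(H1)}, a point $x\in D$ belongs to $\Sl$ if and only if $f(x)=\mu_j$ for every $j$ with $x\in P_j$.
\end{Theorem}
\begin{proof}
Since $f$ is convex on $P_j$, a local solution lying in $P_j$ minimizes $f$ on $P_j$. Conversely, the sets $P_j$ are closed, so those containing $x$ cover a neighborhood of $x$ in $C$.
\end{proof}

Now assume (H2). On each closed cell, $f$ is finite, concave, and upper semicontinuous. Therefore the set of \textit{maximizers}
$$\Omega_\sigma=\{x\in\bar\sigma\mid f(x)\ge f(y)\ \ \forall y\in\bar\sigma\}$$
is closed and convex. For $x,y\in D$, the directional derivative $f'(x;y-x)$ exists in $\R\cup\{+\infty\}$. The point $x$ is \textit{directionally stationary} if this derivative is nonnegative for all $y\in D$. Every local solution has this property.

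\begin{Theorem}\label{opt2}
Assume {\rm(H2)} and let $\sigma$ be a cell.
\begin{itemize}
\item[\rm(a)] Every directionally stationary point in $\sigma$ belongs to $\Omega_\sigma$.
\item[\rm(b)] The set $\Sl\cap\sigma$ is either empty or equal to the interior of $\Omega_\sigma$ in $M_\sigma$. In particular, it is convex.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) This is a version of the classical maximum principle \cite[Theorem~32.1]{Rock}. Let $x\in\sigma$ be directionally stationary and let $y\in\bar\sigma$. By~\eqref{prolong}, the function $\theta(t)=f((1-t)x+ty)$ is finite and concave on $(-\delta,1]$. Stationarity gives $\theta'_-(0)\le0$ for the left derivative. Hence $f(y)-f(x)\le\theta'_-(0)\le0$.

(b) Let $x\in\Sl\cap\sigma$ and $c=f(x)$. By (a), $c=\max_{\bar\sigma}f$. Choose an open neighborhood $U$ of $x$ with $f\ge c$ on $D\cap U$. Then $U\cap\sigma\subset\Omega_\sigma$, so $x$ is interior to $\Omega_\sigma$ in $M_\sigma$.

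Now let $z$ be any interior point of $\Omega_\sigma$ in $M_\sigma$. Prolonging $[x,z]$ beyond $z$, we can write $z=(1-t)x+ty$ with $y\in\Omega_\sigma$ and $t\in(0,1)$. Then $z\in\sigma$ by~\eqref{prolong}. Put $\lambda=1/(1-t)$, take $V$ from Lemma~\ref{shift}, and shrink it so that $x+\lambda V\subset U$. Let $d\in V$ with $z+d\in D$, and let $\tau$ be the cell of $z+d$. Both $x+\lambda d$ and $y$ belong to $\bar\tau$, where $f$ is concave. Since $z+d=(1-t)(x+\lambda d)+ty$, we obtain
$$f(z+d)\ge(1-t)f(x+\lambda d)+tf(y)\ge c=f(z).$$
Thus $z\in\Sl\cap\sigma$.
\end{proof}

\begin{Remark}
By (a), there are at most $N(G)$ directional stationary values, whatever the convex function $h$ is. For DC problems, this removes the quadratic structure required in \cite[Corollary~5(a)]{CP}.
\end{Remark}

\begin{Example}
Let $X$ be the Euclidean plane, $C=[-2,2]^2$, $g=0$, and $h(x)=\max\{1,\|x\|\}$. Then (H2) holds, and $\Sl$ consists of the open unit disc and the four vertices of $C$. The point $x=(2,0)$ satisfies $\partial h(x)\subset\partial G(x)$ but is not a local solution. So the equivalence between stationarity and local optimality used in \cite{HHY} fails under (H2).
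\end{Example}

\section{Local Solution Sets and Global Solution Sets}

We begin with the sharp form of \cite[Theorem~4.1]{HHY}. Its assertion on $\Sg$ goes back to \cite{PL}.

\begin{Theorem}\label{struct1}
Under {\rm(H1)}, $\Sl$ is the union of the $q$ sets
\begin{equation}\label{Aj}
A_j:=\Sl\cap P_j=\{x\in D\cap P_j\mid f(x)=\mu_j\}\setminus\bigcup_{k:\ \mu_k<\mu_j}P_k.
\end{equation}
Each $A_j$ is convex and closed in $\Sl$. The set $\Sg$ is the union of at most $q$ closed convex sets.
\end{Theorem}
\begin{proof}
The equality in~\eqref{Aj} follows from Theorem~\ref{opt1}, because $x\in P_k$ implies $\mu_k\le f(x)$. As the sets $P_j$ are closed and cover $C$, the sets $A_j$ are closed in $\Sl$ and cover it.

Let $x,y\in A_j$ and $z=(1-t)x+ty$ with $t\in(0,1)$. The convexity of $f$ on $P_j$ gives $z\in D$ and $f(z)=\mu_j$. Suppose that $z\in P_k$. Since $h$ is affine on $[x,y]$, Lemma~\ref{face} yields $x\in P_k$. By Theorem~\ref{opt1}, $\mu_k=f(x)=\mu_j=f(z)$. The same theorem now shows that $z\in\Sl$. Thus $A_j$ is convex.

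Finally, $\Sg\cap P_j=\{x\in P_j\mid f(x)\le\inf_Df\}$ is closed and convex, because $f$ is lower semicontinuous and convex on $P_j$.
\end{proof}

In the second structure theorem, $h$ need be neither polyhedral nor continuous.

\begin{Theorem}\label{struct2}
Under {\rm(H2)}, $\Sl$ is the union of the $N(G)$ sets $A_\sigma:=\Sl\cap\Omega_\sigma$. Each $A_\sigma$ is convex and closed in $\Sl$. The set $\Sg$ is a union of closed cells, and hence of at most $N(G)$ generalized convex polyhedra.
\end{Theorem}
\begin{proof}
The sets $A_\sigma$ cover $\Sl$ by Theorem~\ref{opt2}(a). They are closed in $\Sl$ because the sets $\Omega_\sigma$ are closed.

Let $x,y\in A_\sigma$ be distinct. Then $f$ has a constant value $c$ on $[x,y]\subset\Omega_\sigma$. There is an open set $U$ containing $x$ and $y$ with $f\ge c$ on $D\cap U$, so $U\cap[x,y]\subset\Sl$. Since $G$ is affine on $[x,y]$, the open segment $(x,y)$ lies in a single cell $\rho$, whose index sets are $I(x)\cap I(y)$ and $K(x)\cap K(y)$. The set $\Sl\cap\rho$ is convex by Theorem~\ref{opt2}(b), and it contains all points of $(x,y)$ near either end. Hence $[x,y]\subset A_\sigma$.

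If $x\in\Sg\cap\sigma$, then $x$ both minimizes and maximizes $f$ on $\bar\sigma$. Therefore $\bar\sigma\subset\Sg$.
\end{proof}

The relative closedness of the convex sets determines the connected components. The next result strengthens \cite[Theorem~4.5]{HHY}.

\begin{Corollary}\label{comp}
Let $r=q(h,C)$ under {\rm(H1)}, or $r=N(G)$ under {\rm(H2)}. Then $f$ is constant on every connected component of $\Sl$, and any two points of a component are joined in it by a path of at most $r$ segments. The number $\kappa$ of components satisfies $\omega\le\kappa\le\nu\le r$.
\end{Corollary}
\begin{proof}
Form a graph whose vertices are the nonempty sets $A_j$ (or $A_\sigma$), two of them being adjacent when they intersect. For each component of the graph, take the union of its sets. These finitely many unions are disjoint, closed in $\Sl$, and connected by paths of at most $r$ segments. So they are the components of $\Sl$. By Lemma~\ref{const}, $f$ is constant on each of them, which gives $\omega\le\kappa$. Convex sets are connected, which gives $\kappa\le\nu$.
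\end{proof}

When both components are polyhedral, we obtain a quantitative form of \cite[Theorem~4.2]{HHY}.

\begin{Corollary}\label{both}
Assume {\rm(H2)}, and let $h$ agree on $C$ with the maximum of continuous affine functions $h_1,\dots,h_m$. Then $\Sl$ is the union of at most $\min\{m,N(G)\}$ sets, each of which is the intersection of a generalized convex polyhedron with finitely many open half-spaces.
\end{Corollary}
\begin{proof}
We may assume that no $h_j$ can be omitted. Every flat set $P$ of $h|_C$ lies in one of the flat sets $P_j=\{x\in C\mid h_j(x)=h(x)\}$. Otherwise we could pick $p_j\in P\setminus P_j$ for every $j$, and all $h_j$ would be less than $h$ at the barycenter of these points. No $P_j$ is contained in another, so the $P_j$ are exactly the pieces. By~\eqref{Aj}, a nonempty $A_j$ consists of the $x\in D$ with
$$h(x)\le h_j(x),\qquad G(x)-h_j(x)\le\mu_j,\qquad h_k(x)<h_j(x)\ \text{ whenever }\mu_k<\mu_j.$$
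So it has the required form. A nonempty $\Omega_\sigma$ is a generalized convex polyhedron on which $h$ is affine. Thus $\Omega_\sigma\subset P_j$ for some $j$, and $A_\sigma=\Omega_\sigma\cap A_j$ has the required form too. It remains to take the smaller of the two decompositions.
\end{proof}

The polyhedral component may also change from one region to another.

\begin{Corollary}
Let $Q_1,\dots,Q_m$ be convex polyhedra that meet $D$ and cover it. Suppose that, for each $i$, problem~\eqref{P} with $C\cap Q_i$ in place of $C$ satisfies {\rm(H1)} or {\rm(H2)}. Then $\Sl$ is a finite union of convex sets.
\end{Corollary}
\begin{proof}
Let $\Sl^i$ be the local solution set of the $i$th problem. Since the $Q_i$ are closed,
$$\Sl=D\cap\bigcap_{i=1}^m\big(\Sl^i\cup(X\setminus Q_i)\big).$$
Each of the sets $\Sl^i$ and $X\setminus Q_i$ is a finite union of convex sets. This property is preserved by finite unions and finite intersections.
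\end{proof}

\begin{Remark}
We have not used the results of \cite[Section~4]{HHY}, because two steps of their proofs in the arXiv version need correction. Claim~2 in the proof of Theorem~4.1 there says that the points of $C$ whose active indices lie in a given set form a convex set. For $C=[-2,3]$, $h(x)=\max\{-x-1,0,x-1\}$, and the first and third indices, this set is $[-2,-1)\cup(1,3]$. Lemma~4.3 there says that the closure of a convex set relative to any larger set is convex. This fails for an open square inside its union with two adjacent vertices. The arguments above confirm the statements of \cite[Theorems~4.1, 4.2, 4.5, and~4.6]{HHY}.
\end{Remark}

\begin{Example}
The continuity of $h|_C$ cannot be dropped from (H1). Let $X=\R^2\times\ell^2$, $s(y)=\sum_n|y_n|$, $g=0$, and
$$C=\{(u,y)\mid y\ge0,\ \|u\|+s(y)\le1\},\qquad h(u,y)=\max\{\tfrac12,s(y)\}.$$
Then $h\in\Gamma_0(X)$ and $q(h,C)=2$. If $\frac12<\|u\|\le1$, then $h|_C$ is constant near $(u,0)$, so $(u,0)\in\Sl$. If $\|u\|<\frac12$, then the vectors $y^n=(1-\|u\|)(e_1+\dots+e_n)/n$ tend to $0$, with $(u,y^n)\in C$ and $h(u,y^n)>\frac12$. So $(u,0)\notin\Sl$. Take $m\ge3$ equally spaced points on a circle in $\R^2\times\{0\}$, centered at $0$, of radius $r\in(\frac12,1]$ with $r\cos(\pi/m)<\frac12$. They lie in $\Sl$, but the midpoint of any two of them does not. Hence $\nu\ge m$ for every $m$.
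\end{Example}

\section{Exactness of the Bounds and Converse Theorems}

We now fix one component and construct the other. A single function must produce all the required local optimal values, even when there are infinitely many. For this we need a sequence of points that are separated in a uniform way.

For a finite convex function $\varphi$ on a convex set $E$ and for $x,y\in E$, put
\begin{equation}\label{B}
\begin{aligned}
B(x,y)&=\sup_{0<t<1}\frac{(1-t)\varphi(y)+t\varphi(x)-\varphi((1-t)y+tx)}{t}\\
&=\varphi(x)-\varphi(y)-\varphi'(y;x-y)\in[0,+\infty].
\end{aligned}
\end{equation}
This is the Bregman distance written with the directional derivative. It vanishes exactly when $\varphi$ is affine on $[x,y]$. If $\varphi|_E$ is continuous, then $B(x,\cdot)$ is lower semicontinuous on $E$. If $\ell$ is affine, $\ell\le\varphi$ on $E$, and $\ell(y)=\varphi(y)$, then
\begin{equation}\label{gap}
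\varphi(x)-\ell(x)\ge B(x,y).
\end{equation}
A \textit{sequence of length $r$} is indexed by $1,\dots,r$ if $r<\infty$, and by all positive integers if $r=\infty$.

\begin{Lemma}\label{seq}
Let $\varphi:E\to\R$ be convex and continuous. There are sequences of points $x_j\in E$ and numbers $\varepsilon_j>0$, of length $q(\varphi,E)$, such that
\begin{equation}\label{tri}
B(x_j,x_i)>\varepsilon_j\qquad\text{whenever }j<i.
\end{equation}
\end{Lemma}
\begin{proof}
Suppose first that $q=q(\varphi,E)<\infty$, and cover $E$ by pieces $P_1,\dots,P_q$. By the minimality of $q$, there are points $x_j\in P_j\setminus\bigcup_{k\ne j}P_k$. Let $i\ne j$. The midpoint of $[x_i,x_j]$ lies in some $P_k$. If $\varphi$ were affine on this segment, Lemma~\ref{face} would give $x_i,x_j\in P_k$, which is impossible. So $B(x_j,x_i)>0$, and~\eqref{tri} holds for small $\varepsilon_j$.

Now let $q(\varphi,E)=\infty$. Call a subset of $E$ \textit{large} if finitely many flat sets cannot cover it. We use the following fact \cite[Theorem~25.5]{Rock}. If $T\subset E$ is a polytope, then the relative interior points of $T$ at which $\varphi|_T$ is differentiable are dense in $T$. We call them \textit{smooth points} of $T$. At a smooth point $y$, the tangent affine function $\ell_y$ satisfies
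\begin{equation}\label{smooth}
B(x,y)=\varphi(x)-\ell_y(x)\ge0\qquad\forall x\in T.
\end{equation}
Let $W$ be large and open in $E$.

\smallskip
{\sc Claim 1.} \textit{There are $a,b\in W$ such that $\varphi$ is not affine on $[a,b]$.}

Suppose not. Let $w_1,\dots,w_m\in W$ and $T=\co\{w_1,\dots,w_m\}$. The set $W\cap T$ is nonempty and open in $T$, so it contains a smooth point $y$ of $T$. By~\eqref{smooth}, the nonnegative convex function $\varphi-\ell_y$ vanishes at each $w_k$, and hence on $T$. It follows that $\co W$ is flat, which contradicts the largeness of $W$.

\smallskip
{\sc Claim 2.} \textit{There are $x\in W$ and $\varepsilon>0$ such that $\{y\in W\mid B(x,y)>\varepsilon\}$ is large and open in $E$.}

Take $a,b$ from Claim~1 and define $\varepsilon>0$ by $3\varepsilon=\varphi(a)+\varphi(b)-2\varphi(\frac{a+b}2)$. The sets
$$W_a=\{y\in W\mid B(a,y)>\varepsilon\},\qquad W_b=\{y\in W\mid B(b,y)>\varepsilon\}$$
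are open in $E$. Every $w\in W$ is a limit of smooth points $y\in W$ of $\co\{a,b,w\}$. For such $y$, \eqref{smooth} gives
$$B(a,y)+B(b,y)=\varphi(a)+\varphi(b)-2\ell_y\big(\tfrac{a+b}2\big)\ge3\varepsilon,$$
so $y\in W_a\cup W_b$. Thus $W_a\cup W_b$ is dense in $W$. Since pieces are closed in $E$, any finite family of pieces covering $W_a\cup W_b$ would cover $W$. Hence $W_a$ or $W_b$ is large, and the claim is proved.

\smallskip
Starting from $W_0=E$, Claim~2 gives successively points $x_j\in W_{j-1}$ and large open sets $W_j=\{y\in W_{j-1}\mid B(x_j,y)>\varepsilon_j\}$. For $i>j$ we have $x_i\in W_j$, which is~\eqref{tri}.
\end{proof}

Given positive numbers $\alpha$ and $\varepsilon_j$, we will use the levels
$$c_i=\sum_{k=1}^i2^{-k}\min\{\alpha,\varepsilon_1,\dots,\varepsilon_k\}.$$
They satisfy
\begin{equation}\label{levels}
0<c_1<c_2<\dots<\alpha,\qquad c_i-c_j<\varepsilon_j\quad\text{for }j<i.
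\end{equation}

The next theorem proves the first formula in~\eqref{main}.

\begin{Theorem}\label{conv1}
Let $C$ be a nonempty closed convex set, and let $h\in\Gamma_0(X)$ have a finite continuous restriction to $C$. For every $\alpha>0$ there is $g\in\Gamma_0(X)$ with $h\le g\le h+\alpha$ for which problem~\eqref{P} has
$$\omega=\nu=q(h,C).$$
The case $q(h,C)=\infty$ is included.
\end{Theorem}
\begin{proof}
Apply Lemma~\ref{seq} to $h|_C$ and take levels satisfying~\eqref{levels}. Let $\mathcal L$ be the family of continuous affine functions $\ell$ such that
$$\ell\le h+\alpha\ \text{ on }X,\qquad\ell(x_j)\le h(x_j)+c_j\ \text{ for all }j.$$
Put $g=\sup\mathcal L$. Since $\mathcal L$ contains every continuous affine minorant of $h$, we have $h\le g\le h+\alpha$. So $g\in\Gamma_0(X)$ and $D=C$. By construction, $f(x_i)\le c_i$ for all $i$.

Fix $i$. By~\eqref{tri}, the set
$$U_i=\{y\in C\mid B(x_j,y)>\varepsilon_j\ \text{ for all }j<i\}$$
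is an open neighborhood of $x_i$ in $C$. We show that $f\ge c_i$ on $U_i$.

Let $y\in U_i$. For each $j<i$, choose $t_j\in(0,1)$ such that $y_j=(1-t_j)y+t_jx_j$ satisfies
$$(1-t_j)h(y)+t_jh(x_j)-h(y_j)>t_j\varepsilon_j.$$
Let $\eta>0$ be so small that $\eta\le t_j(\varepsilon_j-c_i+c_j)$ for all $j<i$. Take a continuous affine $\ell\le h$ with $\ell(y)>h(y)-\eta$. For $j<i$,
$$\begin{aligned}
t_j\ell(x_j)&=\ell(y_j)-(1-t_j)\ell(y)\le h(y_j)-(1-t_j)h(y)+\eta\\
&<t_j\big(h(x_j)-\varepsilon_j\big)+\eta\le t_j\big(h(x_j)+c_j-c_i\big).
\end{aligned}$$
Thus $\ell(x_j)+c_i\le h(x_j)+c_j$ for $j<i$. This also holds for $j\ge i$, since then $c_i\le c_j$. As $c_i<\alpha$, we get $\ell+c_i\in\mathcal L$, and so $g(y)\ge h(y)+c_i-\eta$. Letting $\eta\downarrow0$ gives $f(y)\ge c_i$.

Consequently, $x_i\in\Sl$ and $f(x_i)=c_i$ for every $i$. Hence $\omega\ge q(h,C)$. Lemma~\ref{const} and Theorem~\ref{struct1} give $\omega\le\nu\le q(h,C)$.
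\end{proof}

We turn to the second formula. From now on $G=g+\delta_C$ is fixed. A \textit{gap function at} $x\in D$ is a function $\phi:D\to[0,+\infty)$ with $\phi(x)=0$ that has the form $G-\ell$ or the form $\ell$, where $\ell$ is continuous and affine. Gap functions are lower semicontinuous on $D$.

\begin{Lemma}\label{build}
Consider sequences, of length $r\le\infty$, of points $x_j\in D$, gap functions $\phi_j$ at $x_j$, and numbers $\varepsilon_j>0$. Suppose that one of the following conditions holds:
\begin{itemize}
\item[\rm(i)] $\phi_j(x_i)>\varepsilon_j$ whenever $j<i$;
\item[\rm(ii)] each $x_j$ has a neighborhood in $D$ on which $\phi_i\ge\varepsilon_j$ for all $i>j$.
\end{itemize}
Then there is $h\in\Gamma_0(X)$, finite on $D$, for which $\omega\ge r$.
\end{Lemma}
\begin{proof}
Under (i), take levels $c_j$ satisfying~\eqref{levels}. Under (ii), take a strictly decreasing sequence with $0<c_j\le\varepsilon_j$. Put
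$$h_j=\begin{cases}\ell_j-c_j&\text{if }\phi_j=G-\ell_j,\\ G-\ell_j-c_j&\text{if }\phi_j=\ell_j,\end{cases}\qquad h=\sup_jh_j.$$
The function $h$ is convex and lower semicontinuous, and $h_1\le h\le G$. So it belongs to $\Gamma_0(X)$ and is finite on $D$. On $D$ we have $f=\inf_k(c_k+\phi_k)$. In particular, $f(x_j)\le c_j$.

Fix $j$. If $c_k\ge c_j$, then $c_k+\phi_k\ge c_j$ on all of $D$. Under (i), the remaining indices are $k<j$. The finitely many inequalities $\phi_k>\varepsilon_k$ $(k<j)$ hold on a neighborhood of $x_j$, and there $c_k+\phi_k>c_j$ by~\eqref{levels}. Under (ii), the remaining indices are $k>j$, and $\phi_k\ge\varepsilon_j\ge c_j$ on the given neighborhood. In both cases $f\ge c_j$ near $x_j$. So the distinct numbers $c_j$ are local optimal values.
\end{proof}

Let $M$ be the closed affine hull of $D$. For nonpolyhedral $G$ we use the following condition, which always holds in finite dimensions.
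\begin{itemize}
\item[\bf(R)] \textit{Either $X$ is a Banach space, or $G|_M$ is finite and continuous at some point.}
\end{itemize}
Two classical results on Banach spaces will be needed. By the Br\o ndsted--Rockafellar theorem~\cite{BR}, a function in $\Gamma_0(X)$ is subdifferentiable on a dense subset of its domain. By the Bishop--Phelps theorem~\cite{BP}, the points of a closed convex set at which some nonzero continuous linear functional attains its minimum over the set are dense in the boundary of the set.

\begin{Theorem}\label{conv2}
\begin{itemize}
\item[\rm(a)] Let $G$ be generalized polyhedral convex and let $r\in\{1,\dots,N(G)\}$. Then there is a maximum $h$ of $r$ continuous affine functions for which $\omega=\kappa=\nu=r$.
\item[\rm(b)] If $G$ is not generalized polyhedral convex and {\rm(R)} holds, then there is $h\in\Gamma_0(X)$, finite on $D$, for which $\omega=\nu=\infty$.
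\end{itemize}
\end{Theorem}
\begin{proof}
(a) For a cell $\sigma$, the function
$$\phi_\sigma=G-\frac1{|I_\sigma|}\sum_{i\in I_\sigma}g_i-\sum_{k\in K_\sigma}a_k$$
is nonnegative on $D$ and vanishes exactly on $\bar\sigma$. Choose distinct cells $\sigma_1,\dots,\sigma_r$, ordered so that $|I_{\sigma_j}|+|K_{\sigma_j}|$ does not increase, and pick $x_j\in\sigma_j$. If $j<i$, then $x_i\notin\bar\sigma_j$, since otherwise the two cells would have the same index sets. So the gap functions $\phi_{\sigma_j}$ satisfy condition (i) of Lemma~\ref{build} for small $\varepsilon_j$. The function $h$ constructed there is a maximum of $r$ continuous affine functions, and $\omega\ge r$. Corollary~\ref{comp} under (H1) gives $\omega\le\kappa\le\nu\le r$.

(b) By Lemma~\ref{const}, it suffices to find infinite sequences as in Lemma~\ref{build}. We distinguish three cases.

In the first two, $G|_M$ is finite and continuous at some point. After a translation this point is $0$, and $M$ is a closed linear subspace. Let $E$ be the interior of $D$ in $M$. Then $0\in E$, and $G|_M$ is continuous at every point of $E$.

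\smallskip
{\sc Case 1:} \textit{$q(G,E)=\infty$.} Apply Lemma~\ref{seq} to $G|_E$. By Lemma~\ref{sep} in the space $M$, there are continuous affine functions $\ell_j\le G$ with $\ell_j(x_j)=G(x_j)$. Put $\phi_j=G-\ell_j$ and $\psi_j=\sup_{i>j}\ell_i$. The convex function $\psi_j$ satisfies $\ell_{j+1}\le\psi_j\le G$. So it is finite and locally bounded above on $E$, and hence continuous there. By~\eqref{gap} and~\eqref{tri}, $G(x_j)-\psi_j(x_j)\ge\varepsilon_j$. Therefore $\inf_{i>j}\phi_i=G-\psi_j\ge\varepsilon_j/2$ near $x_j$. This is condition (ii), with the numbers $\varepsilon_j/2$.

\smallskip
{\sc Case 2:} \textit{$q(G,E)<\infty$.} By Lemma~\ref{sep}, there is a finite maximum $\pi$ of continuous affine functions with $\pi\le G$ on $M$ and $\pi=G$ on $E$. If $x$ lies in the closure $\overline D$, then $tx\in E$ for $0\le t<1$, so
$$\pi(x)\le G(x)\le\liminf_{t\uparrow1}G(tx)=\pi(x).$$
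Thus $D$ is closed and $G=\pi+\delta_D$. It follows that $D$ is not a generalized convex polyhedron.

Let $\gamma$ be the Minkowski functional of $D$ in $M$. It is nonnegative, continuous, and sublinear, and $D=\{x\in M\mid\gamma(x)\le1\}$. By Lemma~\ref{sep}, we must have $q(\gamma,M)=\infty$. Lemma~\ref{seq}, applied to $\gamma$, gives points $y_j\in M$ with $B(y_j,y_i)>\varepsilon_j$ for $j<i$. Since $\gamma$ is not affine on a segment joining two of these points, it vanishes at no more than one of them. We discard that point if it exists.

Put $x_j=y_j/\gamma(y_j)\in D$ and take a subgradient $\xi_j$ of $\gamma$ at $y_j$. By sublinearity, $\xi_j\le\gamma$ and $\xi_j(y_j)=\gamma(y_j)$. So $\phi_j=1-\xi_j$ is a gap function at $x_j$. For $i>j$ and $x\in D$, \eqref{gap} gives
$$\phi_i(x)=\frac{\gamma(y_j)-\xi_i(y_j)}{\gamma(y_j)}-\xi_i(x-x_j)\ge\frac{\varepsilon_j}{\gamma(y_j)}-\gamma(x-x_j).$$
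The right-hand side does not depend on $i$ and is continuous in $x$. Hence condition (ii) holds with the numbers $\varepsilon_j/(2\gamma(y_j))$.

\smallskip
{\sc Case 3:} \textit{$X$ is a Banach space, and there is no point at which $G|_M$ is finite and continuous.} We claim that every nonempty set $W$, open in $D$, contains a point admitting a gap function that is not identically zero on $W$.

By the Br\o ndsted--Rockafellar theorem, there are $x\in W$ and a continuous affine $\ell\le G$ with $\ell(x)=G(x)$. If $G-\ell$ is not identically zero on $W$, the claim holds. Otherwise, let $O$ be an open ball of $M$ centered at $x$ with $O\cap D\subset W$. Lower semicontinuity gives $G\le\ell$ on $O\cap\overline D$, so
$$O\cap\overline D=O\cap D\subset W.$$
If $O\subset\overline D$, then $G=\ell$ on $O$, contrary to the assumption of this case. So the connected set $O$ meets the boundary of $\overline D$ in $M$. By the Bishop--Phelps theorem in $M$ (translated to the origin), there are $x'\in O\cap\overline D\subset W$ and a nonconstant continuous affine function $\phi$ on $M$ with $\phi\ge0$ on $D$ and $\phi(x')=0$. Since $M$ is the closed affine hull of $D$, we have $\phi(u)>0$ for some $u\in D$. Then $\phi>0$ on the segment $(x',u]$, which meets $W$. This proves the claim.

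Put $W_0=D$. Given a nonempty set $W_{j-1}$, open in $D$, the claim provides $x_j\in W_{j-1}$, a gap function $\phi_j$ at $x_j$, and $\varepsilon_j>0$ such that
$$W_j=\{y\in W_{j-1}\mid\phi_j(y)>\varepsilon_j\}$$
is nonempty. This set is again open in $D$. For $i>j$ we have $x_i\in W_j$, so condition (i) holds.
\end{proof}

Part (a) also shows that the bound in Corollary~\ref{both} is exact for every $G$ and every $m$. Combining the four theorems, we obtain the announced characterizations.

\begin{Corollary}\label{char}
\begin{itemize}
\item[\rm(a)] Let $h\in\Gamma_0(X)$ be finite and continuous at every point of $C$. Then $\Sl$ is a finite union of convex sets for all $g\in\Gamma_0(X)$ with $C\subset\dom g$ if and only if $h$ agrees on $C$ with a polyhedral convex function.
\item[\rm(b)] Let {\rm(R)} hold. Then $\Sl$ is a finite union of convex sets for all $h\in\Gamma_0(X)$ with $D\subset\dom h$ if and only if $g+\delta_C$ is generalized polyhedral convex.
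\end{itemize}
Both statements remain true if ``$\Sl$ is a finite union of convex sets'' is replaced by ``there are finitely many local optimal values''.
\end{Corollary}
\begin{proof}
By Lemma~\ref{sep}, the function $h$ in (a) agrees on $C$ with a polyhedral convex function exactly when $q(h,C)<\infty$. So (a) follows from Theorems~\ref{struct1} and~\ref{conv1}. Assertion (b) follows from Theorems~\ref{struct2} and~\ref{conv2}. The last assertion follows from the same theorems and Lemma~\ref{const}.
\end{proof}

In a Banach space, the hypothesis of (a) is equivalent to $C\subset\inte(\dom h)$, which is assumed in \cite[Theorem~4.1]{HHY}. There, (a) is an exact converse of that theorem.

\begin{Example}
Let $X=C=\R^n$ and $g(x)=\|x\|_1$. The cells are given by the $3^n$ sign patterns. For every convex $h:\R^n\to\R$, the local minimizers of $\|x\|_1-h(x)$ therefore form a union of at most $3^n$ convex sets. For a suitable polyhedral $h$ they have exactly $3^n$ connected components, with distinct objective values. By contrast, let $g=0$ and let $C$ be the nonnegative cone of $\ell^2$, which has empty relative interior. Case~3 above yields a function $h\in\Gamma_0(\ell^2)$, finite on $C$, with infinitely many local maximum values on $C$.
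\end{Example}

\section{Conclusions}

The local solution set of a DC problem is a finite union of relatively closed convex sets as soon as one of $h$ and $g+\delta_C$ is generalized polyhedral convex. In the worst case, the numbers of convex sets, connected components, and local optimal values all equal the number of pieces of $h$ in the first situation, and the number of cells of $g+\delta_C$ in the second. Under the assumptions of Corollary~\ref{char}, no nonpolyhedral component has this finiteness property. Condition (R) is needed only for the converse concerning the first component. We have not determined whether it can be omitted.

\end{document}
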